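# A Short Convergence Proof for Sharpness-Aware Model-Agnostic Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp-MAML adds sharpness-aware perturbations to both levels of model-agnostic meta learning (MAML). Abbas et al. (2022) proved that it converges at the rate $\mathcal O(1/\sqrt T)$, using bilevel optimization theory and a framework for biased MAML. We give a one-page proof of this theorem with explicit constants. The idea is to apply the descent inequality to the validation losses at the fine-tuned models, so that smoothness of the meta-objective is never needed. The proof covers all three variants of Sharp-MAML and removes the assumption that the Hessians are Lipschitz. As a complement, we give an elementary generalization bound that needs no Gaussian perturbation assumption.

## 1. Introduction

MAML learns an initialization from which a gradient step gives a good model for a new task (Finn et al., 2017). Sharpness-aware minimization (SAM) evaluates gradients at adversarially perturbed weights in order to favor flat minima (Foret et al., 2021). Abbas et al. (2022) combined the two into Sharp-MAML. Their Theorem 1, which we take as their main theorem, shows that the combination attains the nonconvex rate of stochastic gradient descent (SGD) with a fixed batch size.

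The rate is that of SGD, but the proof is considerably longer. This raises the following question:

> **Can Sharp-MAML be analyzed as directly as single-level SGD?**

We show that it can. Beyond the chain rule and elementary norm inequalities, the only tool is the quadratic upper bound for a function with Lipschitz gradient.

### 1.1 Our contributions

**(C1) A short proof of the convergence theorem.** We prove Theorem 1 of Abbas et al. for the same algorithms, objective and parameter scaling. The proof invokes no lemma on bilevel optimization, MAML or biased SGD.

**(C2) Fewer assumptions.** We do not use Lipschitz continuity of the Hessians. The perturbations may point in any direction, and the Hessian estimator enters only through its second moment.

**(C3) A complementary generalization bound.** Theorem 2 of Abbas et al. cannot hold as printed when the tasks are random (Appendix B.1). We prove a bound of the same form, with the appropriate sample size and different constants, by a union bound. This part is independent of (C1) and (C2).

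### 1.2 Technical challenges

The Sharp-MAML direction is a biased estimate of the meta-gradient, and the meta-gradient contains a Hessian. The original proof has four stages:

1. It recasts MAML as a bilevel problem, so that smoothness of the meta-objective can be imported from Chen et al. (2021).
2. It defines a generic biased MAML under two auxiliary assumptions and bounds its mean-square bias.
3. It bounds the variance of that method and runs a descent argument.
4. It verifies that Sharp-MAML is an instance.

Two observations make this structure unnecessary. First, when the meta-model takes a step, every fine-tuned model takes the same step up to an error of order $1/T$. The descent argument for SGD already tolerates errors of that order. Second, the validation gradients are bounded by assumption, so a first-moment bound on the bias suffices. The triangle inequality gives such a bound.

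The *training* gradients are not assumed bounded. A fine-tuned model may therefore lie far from the meta-model even when the lower step size is small. This is why we compare their increments rather than their positions.

### 1.3 Related work

We group the closest work by topic.

**Model-agnostic meta learning.** Fallah et al. (2020) analyzed nonconvex MAML under Lipschitz Hessians. They showed that dropping the Hessian term costs little when the lower step size is small, an observation we also use. Chen et al. (2021) developed the bilevel analysis on which Abbas et al. build. Mishchenko et al. (2023) avoid Hessian smoothness, but for a different objective, a sum of Moreau envelopes. Anjum et al. (2025) study a gradient-matching variant of Sharp-MAML under uniformly bounded stochastic gradients. We know of no earlier simplification of the Sharp-MAML proof.

**Inexact gradient methods.** Telescoping a descent inequality is the standard analysis of nonconvex SGD (Ghadimi & Lan, 2013). It has been extended to biased gradients (Ajalloeian & Stich, 2020) and to SAM (Andriushchenko & Flammarion, 2022). Those results assume a smooth objective, which ours need not be. Descent inequalities with an additive error are familiar from Devolder et al. (2014).

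**Sharpness and generalization.** The bound of Abbas et al. combines the PAC-Bayes arguments of Foret et al. (2021) and Farid & Majumdar (2021). Cha et al. (2021) relate worst-case empirical loss to test loss by covering the parameter space. We also use a cover, together with the classical weighted union bound. Our additional step is to represent each ball by its maximizer of the *population* loss.

## 2. Preliminaries and Motivations

This section fixes the objective and the algorithm. Norms are Euclidean for vectors and operator norms for matrices.

### 2.1 Problem formulation of MAML

Each task $m\in\{1,\dots,M\}$ has a training set $\mathcal D_m$ and a validation set $\mathcal D'_m$, both of size $n$. Let $\mathcal L(\theta;\cdot)$ be the average over a dataset of a nonnegative per-datum loss $l$, where $\theta\in\mathbb R^k$. We write

$$
g_m=\mathcal L(\,\cdot\,;\mathcal D_m),\qquad f_m=\mathcal L(\,\cdot\,;\mathcal D'_m),\qquad \operatorname{avg}_m=\frac1M\sum_{m=1}^M .
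$$

The lower and upper step sizes are $\beta=\beta_{\rm low}$ and $\eta=\beta_{\rm up}$. The fine-tuned model and the meta-objective are

$$
\phi_m(\theta)=\theta-\beta\nabla g_m(\theta),\qquad F(\theta)=\operatorname{avg}_m f_m(\phi_m(\theta))\ \ge 0. \tag{1}
$$

### 2.2 The Sharp-MAML update

At the current point $\theta=\theta^t$, the algorithm computes perturbations satisfying

$$
\|\epsilon\|\le\alpha_{\rm up},\qquad \|\epsilon_m\|\le\alpha_{\rm low}.
$$

They are rescaled stochastic gradients, but we use only these norm bounds. With a tilde denoting a stochastic estimate, the algorithm then sets

$$
\begin{aligned}
z_m&=\theta+\epsilon+\epsilon_m, & y_m&=\theta+\epsilon-\beta\widetilde\nabla g_m(z_m),\\
H_m&=\widetilde\nabla^2 g_m(z_m), & v_m&=\widetilde\nabla f_m(y_m),\\
h&=\operatorname{avg}_m (I-\beta H_m)v_m,\qquad & \theta^{t+1}&=\theta-\eta h .
\end{aligned}\tag{2}
$$

This is Sharp-MAML$_{\rm both}$, as analyzed in Appendix C.3 of Abbas et al. Taking $\alpha_{\rm low}=0$ gives Sharp-MAML$_{\rm up}$, and taking $\alpha_{\rm up}=0$ gives Sharp-MAML$_{\rm low}$. When both radii vanish, (2) is MAML. The starting point $\theta^1$ is fixed.

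## 3. Theoretical Analysis of Sharp-MAML

We state the results here and prove them in the appendices.

### 3.1 Optimization analysis

**Assumption 1 (Lipschitz continuity).** For every $m$, the function $f_m$ is $\ell_0$-Lipschitz, the gradients $\nabla f_m$ and $\nabla g_m$ are $\ell_1$-Lipschitz, and $g_m$ is twice differentiable.

**Assumption 2 (Stochastic derivatives).** Conditionally on everything computed before it, each stochastic derivative in (2) is unbiased and has mean-square error at most $\sigma^2$.

Assumption 1 is that of Abbas et al. without the Lipschitz condition on $\nabla^2g_m$. Assumption 2 spells out their sampling model, in which the three derivatives use independent samples.

**Theorem 1.** *Let Assumptions 1–2 hold, and put $L=\max\{\ell_0,\ell_1\}+\sigma$. If $\beta L\le1$, then the iterates (2) satisfy*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta^t)\|^2\le \frac{F_0}{\eta T}+8L^3\eta+2L^2\alpha_{\rm up}+(7+\alpha_{\rm low})L^3\beta, \tag{3}
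$$

*where $F_0=\operatorname{avg}_m\big(f_m(\theta^1)+\|\nabla g_m(\theta^1)\|\big)$. In particular, suppose that*

$$
\beta_{\rm up}=\Theta(1/\sqrt T),\qquad \beta_{\rm low},\alpha_{\rm up}=\mathcal O(1/\sqrt T),\qquad \alpha_{\rm low}=\mathcal O(1).
$$

*Then all three variants of Sharp-MAML satisfy*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta^t)\|^2=\mathcal O\Big(\frac1{\sqrt T}\Big).
$$

Appendix A contains the proof. The last assertion is Theorem 1 of Abbas et al. They write $\beta_{\rm up}=\mathcal O(1/\sqrt T)$ with suitable constants, and their bound needs the matching lower bound just as ours does. Here the constants are arbitrary, since $\beta L\le1$ for all large $T$. Each iteration uses a fixed number of samples, so $\mathcal O(\varepsilon^{-2})$ samples bring the left side of (3) below $\varepsilon$.

**Scope of the rate.** The proof uses $H_m$ only through a conditional second-moment bound. Hence (3) also holds for $H_m=0$, which is first-order MAML with or without perturbations. An intermediate estimate of Abbas et al., obtained with Lipschitz Hessians, is quadratic in $\beta$ where (3) is linear. Under the scaling of the theorem, both give the same rate.

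### 3.2 Generalization analysis

We now regard the data $\mathcal D$ as random. Write $F(\theta;\mathcal D)$ for the objective (1), and let $F(\theta;\mathcal P)=\mathbb E_{\mathcal D}F(\theta;\mathcal D)$. We consider two sampling models, each with its own effective sample size $N$.

**(a) Random tasks.** The $M$ pairs $(\mathcal D_m,\mathcal D'_m)$ are independent. Put $N=M$.

**(b) Independent data and stable fine-tuning.** All $2nM$ data points are independent. For every $\theta$, replacing one point of $\mathcal D_m$ changes the loss of $\phi_m(\theta)$ on any datum by at most $\gamma$. Put $N=nM/(1+n^2\gamma^2)$.

**Theorem 2.** *Suppose that $0\le l\le1$, that $F(\,\cdot\,;\mathcal D)$ is continuous, and that (a) or (b) holds with $N\ge2$. Fix $\alpha>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\mathbb R^k$ satisfies*

$$
F(\theta;\mathcal P)\le\max_{\|\epsilon\|\le\alpha}F(\theta+\epsilon;\mathcal D)+\sqrt{\frac{k\ln\big(1+32\|\theta\|^2/\alpha^2\big)+2\ln\frac1\delta+5\ln N}{4N}}. \tag{4}
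$$

Appendix B contains the proof.

**Comparison with the PAC-Bayes bound.** Abbas et al. consider a stationary point at which Gaussian noise does not decrease the expected population loss. Theorem 2 needs neither condition. It does not reproduce their printed inequality, which has $nM$ in place of $N$, the factor $(1+\sqrt{\ln(nM)/k})^2$ in place of $32$, and an additive stability term. In model (a), the sample size $nM$ is impossible. In model (b), with the stability $\gamma=\mathcal O(1/n)$ that they discuss, we obtain $N=\Theta(nM)$.

## 4. Conclusions

The convergence theorem for Sharp-MAML follows from one descent inequality for the validation losses and a first-moment bound on the bias. Neither bilevel theory nor smoothness of the meta-objective is required. Like the original theorem, ours takes a lower step size that vanishes with $T$. It makes no claim of convergence when that step size is fixed.

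---

# Supplementary Material

## A. Convergence Analysis

**Proof of Theorem 1.** Condition on the history up to $\theta=\theta^t$, and put

$$
u=\operatorname{avg}_m\nabla f_m(\phi_m(\theta)),\qquad\text{so that}\quad\|u\|\le L .
$$

We use $\beta L\le1$ throughout. By the chain rule, $\nabla F(\theta)=u-\beta\operatorname{avg}_m\nabla^2g_m(\theta)\nabla f_m(\phi_m(\theta))$. Hence

$$
\|\nabla F(\theta)\|^2\le(\|u\|+\beta L^2)^2\le\|u\|^2+3\beta L^3. \tag{5}
$$

*The fine-tuned models move together.* Let $d_m=\phi_m(\theta-\eta h)-\phi_m(\theta)$. Since $\nabla g_m$ is $L$-Lipschitz, we have $\|d_m+\eta h\|\le\beta L\eta\|h\|$, and so $\|d_m\|\le2\eta\|h\|$. Apply the inequality

$$
f_m(x+d)\le f_m(x)+\langle\nabla f_m(x),d\rangle+\tfrac L2\|d\|^2
$$

with $x=\phi_m(\theta)$ and $d=d_m$. Averaging over $m$ gives

$$
F(\theta^{t+1})-F(\theta)\le-\eta\langle u,h\rangle+\eta\beta L^2\|h\|+2L\eta^2\|h\|^2. \tag{6}
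$$

*The direction $h$ has bounded second moment and mean close to $u$.* Given everything computed before it, each of $\|v_m\|^2$ and $\|H_m\|^2$ has mean at most $L^2$. Successive conditioning gives $\mathbb E\|H_mv_m\|^2\le L^4$. By the triangle inequality in mean square,

$$
\mathbb E\|h\|\le(\mathbb E\|h\|^2)^{1/2}\le L+\beta L^2\le2L. \tag{7}
$$

Next, write

$$
y_m-\phi_m(\theta)=\epsilon-\beta\big[\widetilde\nabla g_m(z_m)-\nabla g_m(z_m)\big]-\beta\big[\nabla g_m(z_m)-\nabla g_m(\theta)\big].
$$

The three terms have expected norms at most $\alpha_{\rm up}$, $\beta L$ and $\beta L(\alpha_{\rm up}+\alpha_{\rm low})$. Since $\mathbb Ev_m=\mathbb E\nabla f_m(y_m)$, it follows that

$$
\begin{aligned}
\|\mathbb Eh-u\|&\le\operatorname{avg}_m\Big(L\,\mathbb E\|y_m-\phi_m(\theta)\|+\beta\,\mathbb E\|H_mv_m\|\Big)\\
&\le2L\alpha_{\rm up}+(2+\alpha_{\rm low})\beta L^2 .
\end{aligned}\tag{8}
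$$

*Telescoping.* Take expectations in (6), and use $\langle u,\mathbb Eh\rangle\ge\|u\|^2-L\|\mathbb Eh-u\|$. Inserting (5), (7) and (8) gives

$$
\|\nabla F(\theta^t)\|^2\le\frac{F(\theta^t)-\mathbb EF(\theta^{t+1})}{\eta}+8L^3\eta+2L^2\alpha_{\rm up}+(7+\alpha_{\rm low})L^3\beta .
$$

Now take total expectations and average over $t=1,\dots,T$. We have $F(\theta^{T+1})\ge0$, and since each $f_m$ is $L$-Lipschitz,

$$
F(\theta^1)\le\operatorname{avg}_m\big(f_m(\theta^1)+L\beta\|\nabla g_m(\theta^1)\|\big)\le F_0 .
$$

This proves (3). ∎

### A.1 Discussion: sampling of tasks

The update (2) uses all tasks, as does the original analysis. Suppose that $h$ instead averages over a uniformly drawn batch of tasks of fixed size. Inequalities (5) and (6) do not depend on how $h$ is formed. Conditionally on the batch, (7) is unchanged, and (8) holds with $u$ replaced by the corresponding batch average. That average has mean $u$. Hence (8), and with it Theorem 1, holds with the same constants.

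## B. Generalization Analysis

We use the bounded differences inequality (McDiarmid, 1989). Let $X$ be a function of independent variables, and suppose that changing the $i$th variable changes $X$ by at most $a_i$. Then, for $s>0$,

$$
\Pr(\mathbb EX-X>s)\le\exp\Big(-2s^2\Big/\sum_ia_i^2\Big).
$$

**Proof of Theorem 2.** Fix $w\in\mathbb R^k$ and take $X=F(w;\mathcal D)$. In model (a), each of the $M$ tasks has $a_i=1/M$. In model (b), each of the $nM$ validation points has $a_i=1/(nM)$, and each of the $nM$ training points has $a_i=\gamma/M$. In both cases $\sum_i a_i^2=1/N$, so

$$
\Pr\big(F(w;\mathcal P)>F(w;\mathcal D)+s\big)\le e^{-2Ns^2}. \tag{9}
$$

*A cover.* Define open balls $B_1,B_2,\dots$ of radius $\alpha/2$ by taking the center $c_j$ to be a point of least norm outside $B_1\cup\dots\cup B_{j-1}$. In particular, $c_1=0$.

Let $r=\|\theta\|/\alpha$. If $\theta$ lies outside the first $j-1$ balls, then $c_1,\dots,c_j$ all have norm at most $\|\theta\|$. The open balls of radius $\alpha/4$ around these centers are disjoint, so comparing volumes gives $j\le(1+4r)^k$.

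Thus $\theta$ lies in some ball, and the index $j$ of the first such ball obeys this bound. If $r<1/2$, then $j=1$. If $r\ge1/2$, then $(1+4r)^2\le1+32r^2$. In either case,

$$
2\ln j\le k\ln(1+32r^2). \tag{10}
$$

*One point per ball.* The function $F(\,\cdot\,;\mathcal P)$ is continuous by dominated convergence. Let $w_j$ maximize it on the closure of $B_j$. These points do not depend on the data. Put

$$
s_j=\sqrt{\frac{\ln\big(j(1+2N)/\delta\big)}{2N}} .
$$

By (9), the inequality $F(w_j;\mathcal P)\le F(w_j;\mathcal D)+s_j$ fails with probability at most $\delta/(j(1+2N))$. It cannot fail for $j>e^{2N}$, because then $s_j>1$. Since $\sum_{j\le e^{2N}}1/j\le1+2N$, it holds for all $j$ with probability at least $1-\delta$.

On this event, take any $\theta$ and let $B_j$ be the first ball containing it. Then $\|w_j-\theta\|\le\alpha$, so

$$
F(\theta;\mathcal P)\le F(w_j;\mathcal P)\le F(w_j;\mathcal D)+s_j\le\max_{\|\epsilon\|\le\alpha}F(\theta+\epsilon;\mathcal D)+s_j .
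$$

Now (4) follows from (10) and from $(1+2N)^2\le N^5$, which holds for $N\ge2$. ∎

### B.1 Discussion: the sample size for random tasks

Let $l(\theta,x,y)=y$. Draw each task independently so that its labels are all $0$ or all $1$, with equal probability. This fits the task model in Section 2.1 of Abbas et al.

The loss does not depend on $\theta$. Hence $\hat\theta=0$ is stationary, the stability constant is $0$, and their Gaussian perturbation condition holds with equality.

The population loss is $1/2$, while with probability $2^{-M}$ the empirical loss vanishes identically. On that event, their Theorem 2 would give

$$
\frac12\le\sqrt{\frac{2\ln(1/\delta)+5\ln(nM)}{4nM}} .
$$

Fix $M$ and $\delta<2^{-M}$. For large $n$ this inequality is false, so the bound fails with probability greater than $\delta$. For random tasks, $N=M$ therefore cannot be replaced by $nM$. This agrees with the theorem of Farid & Majumdar (2021), in which the sample size is the number of tasks.
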